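# Optimal error exponents for variable selection by blinding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blinding looks for the $d$ variables that best reproduce a fitted model when the others are replaced by their conditional expectations. Fraiman, Gimenez and Svarc gave conditions under which the selected subset is eventually correct almost surely. We determine how fast the probability of a wrong selection can vanish, for iid data of fixed dimension with finite variance and an identified parameter. For least squares linear regression and for principal components, a single histogram rule has an exact error exponent, and no universally consistent rule has a larger one. This holds at every law with a positive density whose logarithmic gradient grows at most polynomially. It also holds, with no smoothness and no density, at every light-tailed law that satisfies some non-degeneracy conditions. The nearest neighbour rule can miss the optimal exponent by a factor exponential in $d$. A weaker result is given for nonlinear models.

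**Mathematics Subject Classification.** 62G20, 62H25, 60F10.

**Keywords and phrases.** Variable selection, regression, principal components analysis, large deviations.

## 1. Introduction

When the variables of a statistical model depend strongly on one another, a few of them may carry nearly all the information that the model uses. Blinding measures the value of a subset by predicting the remaining variables from it and recording how much the output changes. Fraiman *et al.* [12] proposed it for clustering and classification. Fraiman, Gimenez and Svarc [10] carried it over to regression and principal components analysis (PCA); see also [11, 13]. Their Theorems 3.2 and 3.3 assume uniformly consistent estimates of the conditional expectations. They conclude that the selected subset is optimal for all $n$ beyond a random index $n_0$, and give no information on the size of $n_0$.

Exponential bounds are known for related problems. Devroye *et al.* [6, 7] proved them for nearest neighbour estimates of the regression function and of the residual variance. Azadkia and Chatterjee [2] obtained one for a forward selection algorithm. Chatterjee *et al.* [5] did so for a criterion based on conditional means, under tail, smoothness and separation conditions. These bounds do not identify the exponent. Exact exponents are known in other settings, such as the comparison of finitely many means (Glynn and Juneja [14]) and the order of a finite Markov chain (Finesso *et al.* [9]). We know of no such result for nonparametric subset selection.

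We find the best possible exponent for blinding in linear regression and PCA, together with a rule that attains it without knowing the law. The result covers smooth positive densities and non-degenerate light-tailed laws, as specified in Section 3. It also gives the exact exponential rate of the tail of $n_0$.

Two ingredients are classical. The bound for arbitrary rules is Bahadur's change of measure [3]. Counting types on a slowly refined partition goes back to Hoeffding [17], Tusnády [18] and Barron [4]. To see what else is needed, take a bounded version of the example that opens [10]:
$$Y=3X[1]-3X[2]+4X[3]+\varepsilon,\qquad X[3]=\exp(X[1]X[2]),\tag{1.1}$$
where $X[1],X[2]$ are uniform on $[1,2]$, $\varepsilon$ is normal, and these three are independent. The law is singular. Moreover, the criterion is not weakly continuous, since a rapidly oscillating change of law can make one subset informative while leaving every moment almost unchanged. So the contraction principle does not apply. We show that the price of such oscillations is a conditional rate–distortion function, in the sense of Gray [15]. We then turn randomized predictors into ordinary ones, using the purification idea of Aumann *et al.* [1].

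Section 2 describes the population problem, and Section 3 contains the rule and the main results. Section 4 discusses computation and nearest neighbours. Examples are in Section 5 and closing comments in Section 6. The proofs are collected in the Appendix.

## 2. The setup: definitions and notation

Fix $1\le d<p$. Let $\mathcal I_d$ be the family of subsets of $\{1,\dots,p\}$ of size $d$, and write $X(I)=(X[i])_{i\in I}$. An observation is $W=(X,Y)\in\mathbb R^{p+1}$ in regression and $W=X\in\mathbb R^p$ in PCA. Its dimension is $q$, and $\mathcal P_2$ is the set of laws on $\mathbb R^q$ with finite second moments. In both models the output is $\beta'X$.

For $Q\in\mathcal P_2$, the set $B(Q)$ of fitted parameters is defined as follows.

- In regression, it consists of the vectors minimizing $E_Q(Y-\beta'X)^2$.
- In PCA with $l$ components, $1\le l\le p$, it consists of the orthogonal projections $\beta$ of rank $l$ maximizing $\operatorname{tr}(\beta\Sigma_Q)$, where $\Sigma_Q$ is the covariance matrix.

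We call $Q$ *identified* if $B(Q)$ has one element. In regression this means that $E_QXX'$ is invertible. In PCA it means that $l=p$ or that the $l$th and $(l+1)$th eigenvalues differ. Near an identified law, the parameter is a continuous function of the moments that define it.

The objective function is
$$h_Q(I,\beta)=E_Q\big|\beta'X-\beta'E_Q(X\mid X(I))\big|^2=\min_fE_Q|\beta'X-f(X(I))|^2.\tag{2.1}$$
This is (2.5) of [10] for the linear model, and (2.7) of [10] for PCA. It equals $\operatorname{tr}(\beta'M_I(Q)\beta)$, where $M_I(Q)=E_Q\operatorname{Cov}_Q(X\mid X(I))$. For identified $Q$, let $\mathcal I_0(Q)\subset\mathcal I_d$ be the family of minimizers at the parameter of $Q$.

The true law $P\in\mathcal P_2$ is assumed to be identified, and $\mathcal I_0=\mathcal I_0(P)$. With $D$ denoting relative entropy and $\inf\emptyset=\infty$, put
$$\mathcal E(P)=\inf\{D(Q\|P):\ Q\in\mathcal P_2\text{ identified},\ \mathcal I_0(Q)\cap\mathcal I_0=\emptyset\}.\tag{2.2}$$

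We also need a relaxed form of this quantity. Let $\mathrm{MI}$ denote mutual information. The conditional rate–distortion function is
$$R_Q(I,\beta,t)=\inf\{\mathrm{MI}(W;T\mid X(I)):\ E|\beta'X-T|^2\le t\},$$
where the infimum runs over joint laws of $(W,T)$ with $W\sim Q$. Define
$$\mathcal E^*(P)=\inf_{I\notin\mathcal I_0}\ \inf_{Q\in\mathcal P_2,\ \beta\in B(Q)}\Big\{D(Q\|P)+R_Q\Big(I,\beta,\min_{J\in\mathcal I_0}h_Q(J,\beta)\Big)\Big\}.\tag{2.3}$$
The first term pays for a change of law. The second pays for the information that a wrong subset still lacks in order to match the right ones.

## 3. Empirical versions

Let $W_1,W_2,\dots$ be iid with law $P$, and let $P_n$ be the empirical measure. Choose integers $k=k_n$ with
$$k_n\to\infty,\qquad (k_n2^{k_n})^q=o(n).\tag{3.1}$$
Divide $K_n=[-k,k)^q$ into dyadic cells of side $2^{-k}$. Discard the observations outside $K_n$ and spread each remaining one uniformly over its cell. Call the resulting probability law $\hat Q_n$; if no observation remains, let it be uniform on $K_n$. The rule is
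$$\beta_n\in B(\hat Q_n),\qquad h_n(I)=h_{\hat Q_n}(I,\beta_n),\qquad \hat I_n\in\operatorname*{argmin}_{I\in\mathcal I_d}h_n(I),\tag{3.2}$$
with ties broken by any function of the cell counts.

The first two statements are preliminary. One is in line with the known theory of partitioning estimates [16], and the other is Bahadur's bound.

**Proposition 3.1.** *For every identified $P\in\mathcal P_2$, $\hat I_n\in\mathcal I_0$ eventually almost surely. If $Ee^{t|W|^2}<\infty$ for some $t>0$, then $\mathbb P(\hat I_n\notin\mathcal I_0)$ decays exponentially.*

**Proposition 3.2.** *Let $\tilde I_n$ be any rule such that $Q^n(\tilde I_n\in\mathcal I_0(Q))\to1$ for every identified $Q\in\mathcal P_2$ with $Q\ll P$. Then*
$$\liminf_n\frac1n\log\mathbb P(\tilde I_n\notin\mathcal I_0)\ge-\mathcal E(P).$$

The main results say that (3.2) attains this bound. We use the following assumptions.

**A1.** $Ee^{t|X|^2}<\infty$ for all $t>0$, and $Ee^{t|W|^2}<\infty$ for some $t>0$.

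**A2.** If $I\in\mathcal I_d$ and $b\in\mathbb R^p$ has a nonzero coordinate outside $I$, then the conditional law of $b'X$ given $X(I)$ almost surely has no atoms.

**A3.** $W$ has a positive $C^1$ density $f_W$ with $|\nabla\log f_W(w)|\le C(1+|w|)^C$ for some $C$.

For regression we add one more.

**AR.** The conditional law of $Y$ given $X$ almost surely has no atoms.

**Theorem 3.3.** *In linear regression, let $P\in\mathcal P_2$ be identified. Assume either **A1**, **A2** and **AR**, or else **A3**. Then $\mathcal E(P)=\mathcal E^*(P)$ and*
$$\lim_n\frac1n\log\mathbb P(\hat I_n\notin\mathcal I_0)=\lim_n\frac1n\log\mathbb P(\hat I_m\notin\mathcal I_0\text{ for some }m\ge n)=-\mathcal E(P).\tag{3.3}$$

For PCA, the following assumption takes the place of **AR**.

**AP.** No nonzero polynomial of degree at most two vanishes at $X$ with positive probability.

**Theorem 3.4.** *In PCA, let $P\in\mathcal P_2$ be identified. Assume either **A1**, **A2** and **AP**, or else **A3**. Then $\mathcal E(P)=\mathcal E^*(P)$ and (3.3) holds.*

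Both theorems are proved in the Appendix.

**Remark 3.5.** Assumptions **A2**, **AR** and **AP** hold whenever $W$ has a density. So the theorems cover every identified law with a density of bounded support, however irregular. They also cover singular laws such as (1.1). Assumption **A3** includes nondegenerate normal laws and their finite mixtures. The exponent lies in $[0,\infty]$, and by Proposition 3.1 it is positive for sub-Gaussian laws.

**Remark 3.6.** The bound $\limsup_n n^{-1}\log\mathbb P(\hat I_n\notin\mathcal I_0)\le-\mathcal E^*(P)$ needs less. In PCA it holds under **A1** alone. In regression it holds under **A1** if $P(b'X=0)=0$ for all $b\ne0$.

For a nonlinear output $g(x,\beta)$ and a fitted parameter $\beta(Q)$, the criterion of [10] is
$$h_Q(I)=E_Q\big|g(X,\beta(Q))-g(E_Q(X\mid X(I)),\beta(Q))\big|^2.$$
Here we attach a price $c(I)$ to each subset. We define $\mathcal I_0(Q)$, $\mathcal E(P)$ and $\hat I_n$ from $h_Q(I)+c(I)$ and $h_{\hat Q_n}(I)+c(I)$.

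**Theorem 3.7.** *Let $P$ have a density with bounded support and let $g$ be continuous. Suppose that the finite-dimensional parameter $\beta(Q)$ is weakly continuous on the laws carried by any compact set. Then $\mathbb P(\hat I_n\notin\mathcal I_0)$ decays exponentially for every $c\in\mathbb R^{\mathcal I_d}$, and the bound of Proposition 3.2 remains valid. Moreover, (3.3) holds for Lebesgue-almost every $c$.*

The exceptional set depends on $P$ and on the model, and we do not exclude that it contains $c=0$.

## 4. Practical considerations

One choice satisfying (3.1) is $k_n=\lceil(\log_2n)/(2q)\rceil$. No integration is needed to compute (3.2). Round the $n'$ retained observations to the centres of their cells. The second moment matrix of $\hat Q_n$ is that of the rounded data plus $4^{-k}/12$ times the identity. Let $x_j$ be the rounded value of $X_j$, and let $\bar x_j$ be the average of those $x_m$ with $x_m(I)=x_j(I)$. Then
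$$h_n(I)=\frac1{n'}\sum_j|\beta_n'(x_j-\bar x_j)|^2+\frac{4^{-k}}{12}\sum_{i\notin I}|\beta_n'e_i|^2,$$
where $e_i$ is the $i$th coordinate vector.

The procedure implemented in [10] averages instead over the $r$ sample points nearest to $X_j(I)$, the point itself included. This can be costly, because a small group of outliers may lie in many neighbourhoods. Let $N_d$ be the largest number of unit vectors in $\mathbb R^d$ with mutual distances greater than one.

**Theorem 4.1.** *Consider PCA with $d\ge2$ and $l=p=d+1$. For every $\epsilon>0$ there is a law $P$, with a bounded density of bounded support and $0<\mathcal E(P)<\infty$, that has the following property. For every deterministic sequence $r_n\to\infty$ with $r_n/n\to0$, the $r_n$-nearest neighbour rule $I_n^{\mathrm{NN}}$ satisfies*
$$\liminf_n\frac1n\log\mathbb P(I_n^{\mathrm{NN}}\notin\mathcal I_0)\ge-\Big(\frac4{N_d+1}+\epsilon\Big)\mathcal E(P).$$

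The pentagon and the icosahedron give the factors $2/3$ for $d=2$ and $4/13$ for $d=3$. In general $N_d\ge e^{d/8}$. Indeed, in a greedy choice among normalized sign vectors, each chosen vector excludes a fraction at most $e^{-d/8}$, by Hoeffding's inequality.

## 5. Some examples

### 5.1. Regression on a surface

In model (1.1) with $d=1$, assumptions **A1** and **AR** are clear. Given $X[1]$, a nontrivial combination of $X[2]$ and $X[3]$ is a nonconstant analytic function of the uniform variable $X[2]$, so it has no atoms. The case of $X[2]$ is symmetric. Given $X[3]=e^z$, the variable $X[1]$ has a density, and the same argument applies to $b_1X[1]+b_2z/X[1]$. Thus **A2** holds and Theorem 3.3 applies.

### 5.2. Two normal variables

Take PCA with $l=p=2$ and $d=1$. Let the coordinates be independent centred normal variables with variances $\sigma_1^2>\sigma_2^2$, so that $\mathcal I_0=\{\{1\}\}$. If $Q$ prefers $\{2\}$, then $v=E_Q\operatorname{Var}_Q(X[1]\mid X[2])$ is smaller than $s=\operatorname{Var}_QX[2]$. The chain rule, the maximum entropy property of normal laws and Jensen's inequality give
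$$D(Q\|P)\ge\psi(v/\sigma_1^2)+\psi(s/\sigma_2^2),\qquad\psi(x)=\tfrac12(x-1-\log x).$$
The minimum over $v\le s$ is at $v=s=2/(\sigma_1^{-2}+\sigma_2^{-2})$, and normal laws approach it. Hence
$$\mathcal E(P)=\log\frac{\sigma_1^2+\sigma_2^2}{2\sigma_1\sigma_2}.$$
Even a rule required to be consistent only at normal laws cannot have a larger exponent here.

### 5.3. Assumption A2 cannot be dropped

Again take $l=p=2$ and $d=1$. Let $\nu$ be the law of $(S,S^3)$, with $S$ uniform on $(0,1)$. For $i=1,2$, let $P^{(i)}$ be the equal mixture of $\nu$ and its translate by $e_i$. Both laws satisfy **A1** and **AP**.

Under $P^{(i)}$ the variable $X[i]$ determines $X$, while the other variable leaves two equally likely possibilities. So $\{i\}$ is the only optimal subset. It stays optimal for all $Q\ll P^{(i)}$, and therefore $\mathcal E(P^{(i)})=\infty$. However, both sample laws dominate $2^{-n}\nu^n$. The two error probabilities of any rule thus add up to at least $2^{-n}$, and no rule satisfies (3.3) at both laws.

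Formula (2.3) is still informative. The allowed distortion is zero, so the second term is the conditional entropy $H_Q(X\mid X(I))$. The first term is at least $\log2-H_Q(X\mid X(I))$. By Remark 3.6, rule (3.2) has exponent at least $\log2$ at both laws, which is the best common value.

## 6. Concluding remarks

Under the assumptions of Theorems 3.3 and 3.4, one rule has the best error exponent at all laws simultaneously. The choice of smoother matters at this scale, as Theorem 4.1 shows.

The results are asymptotic with $p$ fixed, and the convergence in (3.3) is not claimed to be uniform in $P$. We have not determined the optimal exponent for nonlinear models without prices, or for irregular laws with normal tails.

## Appendix A.

We use standard properties of relative entropy [8]: the chain rule, data processing, Pinsker's inequality, joint weak lower semicontinuity, and
$$\int\varphi\,dQ\le D(Q\|P)+\log\int e^\varphi dP,\qquad D(Q\|P)\ge Q(A)\log\frac1{P(A)}-\log2.\tag{A.1}$$
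The total variation norm is $\|\cdot\|$.

### A.1. Reduction to a deterministic problem

The $N=o(n)$ cells and $K_n^c$ form a partition. Put
$$D_n=\sum_AP_n(A)\log\frac{P_n(A)}{P(A)},$$
the sum running over this partition. There are at most $\binom{n+N}N=e^{o(n)}$ vectors of counts, and each has probability at most $e^{-nD_n}$. Hence
$$\mathbb P(D_n\ge a)\le e^{-na+o(n)}.\tag{A.2}$$
Let $a_*$ be the lower limit, as $n\to\infty$, of the smallest value of $D_n$ over the samples on which $\hat I_n\notin\mathcal I_0$. Then
$$\limsup_n\frac1n\log\mathbb P(\hat I_n\notin\mathcal I_0)\le-a_*.\tag{A.3}$$

Along any sequence of samples with $n\to\infty$ and $D_n$ bounded, (A.1) gives $s_n=P_n(K_n^c)\to0$. Define
$$Q_n=\sum_{A\subset K_n}\frac{P_n(A)}{1-s_n}\,P(\cdot\mid A).$$
The term of $D_n$ belonging to $K_n^c$ is at least $s_n\log s_n$, so
$$D(Q_n\|P)\le\frac{D_n-s_n\log s_n}{1-s_n}-\log(1-s_n)=D_n+o(1).\tag{A.4}$$
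The laws $Q_n$ and $\hat Q_n$ give the same mass to every cell. They can therefore be coupled so that the two points always lie in the same cell.

**Proof of Proposition 3.1.** If $|\xi|\le L$, then $E_Q\operatorname{Var}_Q(\xi\mid X(I))$ is the minimum of $E_Q(\xi-f(X(I)))^2$ over $|f|\le L$. It follows that
$$|E_Q\operatorname{Var}_Q(\xi\mid X(I))-E_{Q'}\operatorname{Var}_{Q'}(\xi\mid X(I))|\le4L^2\|Q-Q'\|.\tag{A.5}$$
The square root of the mean conditional variance is a seminorm in $\xi$, dominated by the $L^2$ norm. Truncating $b'X$, we see that $M_I(Q)-M_I(Q')\to0$ whenever $\|Q-Q'\|\to0$ with uniformly integrable second moments.

Let $\bar P_k$ be the law obtained from $P$ by spreading the mass of every dyadic cell of side $2^{-k}$ in $\mathbb R^q$ uniformly over that cell. These laws converge weakly to $P$ with uniformly integrable second moments. Up to $o(1)$, $M_I(\bar P_k)$ is the mean conditional covariance of $X$ given the cell of $X(I)$. By martingale convergence, $M_I(\bar P_k)\to M_I(P)$.

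Consider samples for which $D_n\to0$ and $|w|^2$ is uniformly integrable under $\hat Q_n$. Pinsker's inequality gives $\|\hat Q_n-\bar P_{k_n}\|\to0$. So $\beta_n$ tends to the parameter of $P$ and $M_I(\hat Q_n)\to M_I(P)$ for every $I$. Thus $\hat I_n\in\mathcal I_0$ eventually.

Both conditions on the samples hold almost surely. The first follows from (A.2) and the Borel–Cantelli lemma, and the second from the strong law of large numbers.

If $Ee^{t|W|^2}<\infty$, the first condition implies the second. To see this, apply (A.1) to $Q_n$ and $\varphi=t|w|^2\mathbf 1_{\{|w|>L\}}$, and use (A.4) and the coupling. Hence no sequence of erroneous samples has $D_n\to0$, which means that $a_*>0$. ∎

**Proof of Proposition 3.2.** Take $Q$ as in (2.2) with $D(Q\|P)<\infty$, and let $F_n=\{\tilde I_n\notin\mathcal I_0\}$. Then $Q^n(F_n)\to1$, while (A.1) gives
$$nD(Q\|P)\ge-Q^n(F_n)\log P^n(F_n)-\log2.$$
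Divide by $n$, let $n\to\infty$, and take the infimum over $Q$. ∎

### A.2. The cost of an error

**Lemma A.1.** *We have $a_*\ge\mathcal E^*(P)$ under **A3**, and also under the conditions of Remark 3.6.*

*Proof.* Suppose that $a_*<\infty$. Take a sequence of samples with $n\to\infty$, $D_n\to a_*$ and $\hat I_n=I$ for one fixed $I\notin\mathcal I_0$. Write $U=X(I)$. Let $f_n(U)=E_{\hat Q_n}(\beta_n'X\mid U)$, set to zero where $U$ has density zero. This function is constant on cells.

Under **A3**, the oscillation of $\log f_W$ on a cell of $K_n$ is $O(k^C2^{-k})$. Hence $D(\hat Q_n\|P)\le D(Q_n\|P)+o(1)$. In (2.3) choose $Q=\hat Q_n$, $\beta=\beta_n$ and $T=f_n(U)$. The mutual information is zero, and the distortion is $h_n(I)\le\min_{J\in\mathcal I_0}h_n(J)$. So (A.4) gives the claim.

Now assume the conditions of Remark 3.6. By (A.1) and **A1**, the second moments of $Q_n$ are bounded and $|x|^2$ is uniformly integrable. In regression, $|x||y|$ is then uniformly integrable by the Cauchy–Schwarz inequality. The same statements hold for $\hat Q_n$. Along a subsequence, both laws converge weakly to some $Q\in\mathcal P_2$ with $Q\ll P$.

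We may also assume that $\beta_n\to\beta\in B(Q)$. In PCA this follows from compactness and the convergence of the covariances. In regression it follows from the invertibility of $E_QXX'$.

For bounded continuous $f$ and any $J$,
$$\limsup_nh_n(J)\le\lim_n\int|\beta_n'x-f(x(J))|^2d\hat Q_n=E_Q|\beta'X-f(X(J))|^2.$$
Taking the infimum over $f$, we obtain
$$\limsup_nh_n(I)\le\min_{J\in\mathcal I_0}h_Q(J,\beta).\tag{A.6}$$

Let $\Lambda_n$ and $\Gamma_n$ be the laws of $(W,f_n(U))$ under $Q_n$ and $P$, respectively. Then $D(\Lambda_n\|\Gamma_n)=D(Q_n\|P)$. Compactify the range of the second component $T$ by a point at infinity. Along a further subsequence, $\Lambda_n\to\Lambda$ and $\Gamma_n\to\Gamma$ weakly, and $D(\Lambda\|\Gamma)\le a_*$.

We claim that under $\Gamma$ the conditional law of $T$ given $W$ depends only on $U$. For bounded continuous $\varphi$ and $\chi$, put $\bar\varphi(U)=E_P(\varphi(W)\mid U)$. Then
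$$E_{\Gamma_n}\varphi(W)\chi(T)=E_{\Gamma_n}\bar\varphi(U)\chi(T).$$
All the $\Gamma_n$ have first marginal $P$. Approximating $\bar\varphi$ in $L^1(P)$ by bounded continuous functions, we can pass to the limit, which proves the claim. The chain rule now gives
$$a_*\ge D(\Lambda\|\Gamma)\ge D(Q\|P)+\mathrm{MI}_\Lambda(W;T\mid U).$$

Finally, lower semicontinuity and the coupling within cells give
$$E_\Lambda|\beta'X-T|^2\le\liminf_nE_{Q_n}|\beta_n'X-f_n(U)|^2=\liminf_nh_n(I).$$
By (A.6), $T$ is finite $\Lambda$-almost surely and is admissible in (2.3). ∎

### A.3. From randomized predictors to alternative laws

In this subsection we assume **A2**, together with **AR** or **AP**. These properties pass from $P$ to every $Q\ll P$. Since $d<p$, **A2** also implies $P(b'X=0)=0$ for $b\ne0$.

**Lemma A.2.** *Let $Q\in\mathcal P_2$, $Q\ll P$ and $\beta\in B(Q)$. Let $\beta_m\to\beta$, where in PCA $\beta_m=O_m\beta O_m'$ for orthogonal matrices $O_m$ tending to the identity. For large $m$ there are identified laws $Q_m$ with parameter $\beta_m$ such that $dQ_m/dQ\to1$ uniformly.*

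*Proof.* If $\varphi_1,\dots,\varphi_s$ are linearly independent in $L^1(Q)$, the map $\psi\mapsto(E_Q\psi\varphi_i)_{i\le s}$ sends $L^\infty(Q)$ onto $\mathbb R^s$. It is therefore invertible on some $s$-dimensional subspace. We take $dQ_m=(1+\psi_m)dQ$ with $\psi_m$ in such a subspace.

In PCA, use the monomials of degree at most two, which are independent by **AP**. Keep the total mass and the mean, and change the covariance to $O_m(\Sigma_Q+\beta/m)O_m'$. The only fitted projection of this matrix is $\beta_m$, and $\|\psi_m\|_\infty\to0$.

In regression, use $1$ and the coordinates of $X(Y-\beta'X)$. They are independent by **AR**, because $b'X\ne0$ almost surely for $b\ne0$. When $\beta$ is replaced by $\beta_m$, the linear map stays invertible with bounded inverse for large $m$. Solve
$$E_Q\psi_m=0,\qquad E_Q\psi_mX(Y-\beta_m'X)=-E_QX(Y-\beta_m'X).$$
The right-hand side tends to zero, so $\|\psi_m\|_\infty\to0$. The vector $\beta_m$ solves the normal equations of $Q_m$, whose matrix is invertible. ∎

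**Lemma A.3.** *We have $\mathcal E(P)\le\mathcal E^*(P)$.*

*Proof.* Take $I\notin\mathcal I_0$, $Q$, $\beta\in B(Q)$ and $T$ such that, with $U=X(I)$,
$$E|\beta'X-T|^2\le t:=\min_{J\in\mathcal I_0}h_Q(J,\beta),\qquad a:=D(Q\|P)+\mathrm{MI}(W;T\mid U)<\infty.$$
We must show that $\mathcal E(P)\le a$.

*Step 1: the case $t=0$.* Here $T=\beta'X$. If $\beta$ had a nonzero row outside $I$, then $T$ would have no atoms given $U$, by **A2**. The event $\{T=\beta'X\}$ would be null under the conditionally independent coupling of $W$ and $T$, and the mutual information would be infinite. So the rows outside $I$ vanish.

Choose $\beta_m\to\beta$ whose nonzero rows are exactly those in $I$. In PCA, this is done by a small rotation of the coordinates in $I$. For the laws of Lemma A.2 we have $h_{Q_m}(I,\beta_m)=0$, whereas **A2** gives $h_{Q_m}(J,\beta_m)>0$ for $J\ne I$. Since $D(Q_m\|P)\to D(Q\|P)\le a$, this case is settled.

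*Step 2: preparation when $t>0$.* We make four changes, each of which increases $a$ by an arbitrarily small amount.

1. Choose a finitely valued function $T'$ of $W$ with distortion below $t$. Replace $T$ by $T'$ on an independent event of small probability $s$. The distortion becomes smaller than $t$, and the mutual information grows by at most $s$ times the entropy of $T'$.
2. Quantize $T$ to a finite set, keeping the distortion below $t$. This does not increase the mutual information.
3. On an independent event of small probability, replace $T$ by a uniform point of that set. Now $\lambda_v(w)=\Pr(T=v\mid W=w)\ge\delta$ for some $\delta>0$.
4. Keeping $\lambda$, apply Lemma A.2 with $\beta_m=\beta$. Relative entropy, distortion, $h$ and the mutual information with a finitely valued $T$ are all continuous under this change of $Q$.

We may thus assume that $Q$ is identified, that $\lambda_v\ge\delta$, and that $E|\beta'X-T|^2<t$.

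*Step 3: removing the randomization.* Put
$$\kappa_v(u)=E_Q(\lambda_v(W)\mid U=u),\qquad L_v(w)=\frac{\lambda_v(w)}{\kappa_v(u)}\in[\delta,1/\delta],$$
where $u=x(I)$. Attach independent uniform variables $\xi_A$ to the dyadic cubes $A$ of side $2^{-m}$ in $\mathbb R^d$. For $u\in A$, generate a value $f_m(u)$ with law $(\kappa_v(u))_v$ from $\xi_A$ by the quantile transformation. Define
$$dQ^{(m)}=L^{(m)}dQ,\qquad L^{(m)}(w)=L_{f_m(u)}(w).$$
For every realization of $\xi$ this is a probability law, because $E_Q(L_v\mid U)=1$.

Let $\nu$ be a law under which $U$ has no atoms, and let $\varphi_v\in L^1(\nu)$. Then
$$\int\varphi_{f_m(u)}(w)\,d\nu\longrightarrow\int\sum_v\kappa_v(u)\varphi_v(w)\,d\nu\tag{A.7}$$
in mean with respect to $\xi$. Indeed, the right-hand side is the expectation of the left-hand side. For bounded $\varphi_v$, the variance is at most a constant times the probability that two independent copies of $U$ share a cube, and this tends to zero. The general case follows by truncation.

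Apply (A.7) with $\nu=Q$, using $\kappa_vL_v=\lambda_v$. In probability, $E_{Q^{(m)}}\varphi\to E_Q\varphi$ for each $\varphi\in L^1(Q)$, and
$$E_{Q^{(m)}}|\beta'X-f_m(U)|^2\to E|\beta'X-T|^2,$$
$$D(Q^{(m)}\|P)=\int L^{(m)}\Big(\log L^{(m)}+\log\frac{dQ}{dP}\Big)dQ\to\mathrm{MI}(W;T\mid U)+D(Q\|P)=a.$$

Now let $J\in\mathcal I_0$. Since $I\setminus J$ is nonempty, **A2** shows that $U$ has no atoms under $Q(\cdot\mid X(J)=z)$, for almost every $z$. Applying (A.7) to these laws gives
$$E_{Q^{(m)}}(X\mid X(J)=z)=\frac{E_Q(L^{(m)}X\mid X(J)=z)}{E_Q(L^{(m)}\mid X(J)=z)}\longrightarrow E_Q(X\mid X(J)=z)$$
in probability. The left-hand side is bounded in norm by $\delta^{-2}E_Q(|X|\mid X(J)=z)$. By dominated convergence, the $L^2(Q)$ distance between the two sides tends to zero in probability. Since $L^{(m)}\le1/\delta$, it follows that $M_J(Q^{(m)})\to M_J(Q)$ in probability.

Choose a subsequence and a realization along which the limits of the first two moments, the distortion, the relative entropy and the matrices $M_J$ all hold. For large $m$, $Q^{(m)}$ is identified, and its parameter $\beta^{(m)}$ tends to $\beta$. By (2.1),
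$$\limsup_mh_{Q^{(m)}}(I,\beta^{(m)})\le E|\beta'X-T|^2<t\le\lim_mh_{Q^{(m)}}(J,\beta^{(m)})$$
for all $J\in\mathcal I_0$. So $Q^{(m)}$ is eventually admissible in (2.2), and $\mathcal E(P)\le a$. ∎

**Proof of Theorems 3.3 and 3.4.** Assumption **A3** implies **A2**, **AR** and **AP**. Under either set of hypotheses, Lemmas A.1 and A.3 therefore give $a_*\ge\mathcal E^*(P)\ge\mathcal E(P)$. By Proposition 3.1, Proposition 3.2 applies to $\hat I_n$. Together with (A.3), this yields
$$-\mathcal E(P)\le\liminf_n\frac1n\log\mathbb P(\hat I_n\notin\mathcal I_0)\le\limsup_n\frac1n\log\mathbb P(\hat I_n\notin\mathcal I_0)\le-\mathcal E^*(P)\le-\mathcal E(P).$$
The probability of an error at some $m\ge n$ is at least that of an error at $n$. The matching upper bound follows by summing over $m$ if $\mathcal E(P)>0$, and is trivial otherwise. ∎

### A.4. Nonlinear models

**Proof of Theorem 3.7.** All the laws involved are carried by one compact cube, of diameter $L$ say. Let $\eta_Q=E_Q(X\mid X(I))$, with values in that cube. Let $e$ be the unit vector in the direction of $\eta_Q-\eta_{Q'}$, which is a function of $x(I)$. Then
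$$\int|\eta_Q-\eta_{Q'}|\,dQ=\int e'(x-\eta_{Q'})\,d(Q-Q')\le L\|Q-Q'\|.$$
By compactness, $\beta(\cdot)$ is uniformly continuous with compact range, and $g$ is uniformly continuous on the relevant set. Hence $Q\mapsto h_Q(I)$ is uniformly continuous in total variation.

On each cell $A$ with $P(A)>0$, let $\delta_k$ be the total variation distance between $P(\cdot\mid A)$ and the uniform law on $A$. Since $P$ has a density, $\int\delta_k\,dP=\|\bar P_k-P\|\to0$. Apply (A.1) to $t\delta_k$, let $k\to\infty$, and then let $t\to\infty$. For samples with $D_n$ bounded, we get
$$\|\hat Q_n-Q_n\|=\int\delta_k\,dQ_n\to0.\tag{A.8}$$

The case $\mathcal I_0=\mathcal I_d$ is trivial. For a nonempty proper subfamily $\mathcal G$ of $\mathcal I_d$, put
$$\Delta(Q)=\min_{J\in\mathcal G}\{h_Q(J)+c(J)\}-\min_{I\notin\mathcal G}\{h_Q(I)+c(I)\},$$
$$\phi_{\mathcal G,c}(t)=\inf\{D(Q\|P):\Delta(Q)>t\}.$$
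The function $\phi_{\mathcal G,c}$ is nondecreasing. For $\mathcal G=\mathcal I_0$ we have $\mathcal E(P)=\phi_{\mathcal G,c}(0)$. An error implies $\Delta(\hat Q_n)\ge0$, so (A.4) and (A.8) give $a_*\ge\phi_{\mathcal G,c}(0-)$. This left limit is positive by Pinsker's inequality, because $\Delta(P)<0$. Exponential decay follows, at $P$ and likewise at every $Q\ll P$. The proof of Proposition 3.2 is unchanged. Hence (3.3) holds whenever $\phi_{\mathcal G,c}(0-)=\phi_{\mathcal G,c}(0)$.

For fixed $\mathcal G$, the set of $c$ where this equality fails is Borel, since $\phi_{\mathcal G,c}(t)$ is upper semicontinuous in $c$. Adding $s\mathbf 1_{\mathcal G}$ to $c$ translates $\phi_{\mathcal G,c}$ by $s$. So this set meets each line of direction $\mathbf 1_{\mathcal G}$ in at most countably many points, and it is null by Fubini's theorem. There are finitely many $\mathcal G$. ∎

### A.5. Nearest neighbours

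**Proof of Theorem 4.1.** Since $l=p$, the parameter is the identity. Let $X[1],\dots,X[d]$ be uniform on $[0,1]$ and let $X[p]=R\zeta+S$. Here $R$ is large, $\zeta$ is Bernoulli with mean $e^{-R}$, $S$ is uniform on $[0,1/R]$, and all these variables are independent. Call an observation with $\zeta=1$ an outlier. For $I_0=\{1,\dots,d\}$ the criterion is $\operatorname{Var}X[p]$, which tends to zero as $R\to\infty$. For every other subset it is $1/12$. Making $\zeta$ a fair coin shows that $\mathcal E(P)<\infty$.

First we bound $\mathcal E(P)$ from below as $R\to\infty$. Suppose that $D(Q\|P)\le1/R$ and $I_0\notin\mathcal I_0(Q)$. By Pinsker's inequality and (A.5), the other subsets have criterion $1/12+o(1)$ under $Q$. Hence $E_QX[p]^2\ge1/12-o(1)$, and
$$\pi=Q(\zeta=1)\ge\frac{1-o(1)}{12R^2}.$$
Data processing gives $D(Q\|P)\ge\pi(R+\log\pi-1)$. Therefore
$$\mathcal E(P)\ge\frac{1-o(1)}{12R}.\tag{A.9}$$

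Next we construct an event on which the empirical criterion of $I_0$ is large. Write $N=N_d$, $r=r_n$, $a=\lfloor r/2\rfloor$ and $b=r-a$. Near the centre of a cube in $\mathbb R^d$, place one small central ball and $N$ equal satellite balls, in the directions that define $N_d$. We can arrange that the following distances are strictly increasing: within a ball, between the central ball and a satellite, between two satellites, and from any ball to the boundary of the cube. Each ball fills a fraction $\kappa>0$ of the cube, with $\kappa$ depending only on $d$.

Fix $\tau>0$ and put $\theta=(1+2\tau)/(3(N+1))$. For large $R$ and $n$, place $m=\lceil\theta n/(aR^2)\rceil$ disjoint such cubes, each of volume $r/n$, in $[0,1]^d$. Let $F_n$ be the event that each cube contains exactly $a$ outliers in its central ball, exactly $b$ non-outliers in each satellite, and no other sample point.

On $F_n$, the $r$ nearest neighbours of each of these $M=m(a+Nb)$ points include exactly $a$ outliers. Each residual is therefore at least $Ra/r-1/R$ in absolute value. The empirical criterion of $I_0$ is at least
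$$\frac{m(N+1)a}n\Big(\frac{Ra}r-\frac1R\Big)^2\longrightarrow\theta(N+1)\Big(\frac12-\frac1{R^2}\Big)^2,$$
and the limit exceeds $(1+\tau)/12$ for large $R$.

The multinomial formula, with $a!\le r^a$ and $b!\le r^b$, gives
$$\begin{aligned}\mathbb P(F_n)&=\frac{n!}{(n-M)!\,(a!\,b!^N)^m}\Big(\frac{\kappa r}n\Big)^Me^{-Rma}(1-e^{-R})^{mNb}\Big(1-\frac{mr}n\Big)^{n-M}\\&\ge\Big(\frac\kappa2\Big(1-\frac Mn\Big)\Big)^Me^{-Rma}\Big(1-\frac{mr}n\Big)^n.\end{aligned}$$
The limits of $M/n$ and $mr/n$ are $O(R^{-2})$. Thus
$$\liminf_n\frac1n\log\mathbb P(F_n)\ge-\frac\theta R-O(R^{-2}),\tag{A.10}$$
with a constant depending only on $d$ and $\tau$.

Finally, fix $I\ne I_0$ and condition on all the $X_j(I)$. The blinded values are iid uniform on $[0,1]$, so the empirical criterion of $I$ has conditional mean $(1-1/r)/12$. Distance ties have probability zero. By Stone's lemma [16, Chap. 6], each point then belongs to at most $\gamma_dr$ neighbourhoods, where $\gamma_d$ depends only on $d$. Changing one blinded value therefore changes the criterion by at most $2(1+\gamma_d)/n$. By McDiarmid's inequality, the criterion exceeds $(1+\tau)/12$ with probability at most $e^{-c_0n}$, where $c_0>0$ depends only on $d$ and $\tau$.

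For large $R$ this probability is negligible compared with $\mathbb P(F_n)$, and on the rest of $F_n$ the rule does not select $I_0$. So (A.10) also holds for the error probability. By (A.9), the ratio of the exponents is at most
$$12\theta+o(1)=\frac{4(1+2\tau)}{N+1}+o(1).$$
Choose $\tau$ small and then $R$ large. Neither choice depends on $(r_n)$. ∎

## References

[1] R.J. Aumann, Y. Katznelson, R. Radner, R.W. Rosenthal and B. Weiss, Approximate purification of mixed strategies. *Math. Oper. Res.* **8** (1983) 327–341.

[2] M. Azadkia and S. Chatterjee, A simple measure of conditional dependence. *Ann. Stat.* **49** (2021) 3070–3102.

[3] R.R. Bahadur, *Some Limit Theorems in Statistics.* SIAM, Philadelphia (1971).

[4] A.R. Barron, Uniformly powerful goodness of fit tests. *Ann. Stat.* **17** (1989) 107–124.

[5] A. Chatterjee, Z. Niu and B.B. Bhattacharya, Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. Preprint arXiv:2607.04692 (2026).

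[6] L. Devroye, L. Györfi, A. Krzyżak and G. Lugosi, On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Stat.* **22** (1994) 1371–1385.

[7] L. Devroye, L. Györfi, G. Lugosi and H. Walk, A nearest neighbor estimate of the residual variance. *Electron. J. Stat.* **12** (2018) 1752–1778.

[8] P. Dupuis and R.S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, New York (1997).

[9] L. Finesso, C.-C. Liu and P. Narayan, The optimal error exponent for Markov order estimation. *IEEE Trans. Inf. Theory* **42** (1996) 1488–1497.

[10] R. Fraiman, Y. Gimenez and M. Svarc, Seeking relevant information from a statistical model. *ESAIM: PS* **20** (2016) 463–479.

[11] R. Fraiman, Y. Gimenez and M. Svarc, Feature selection for functional data. *J. Multivariate Anal.* **146** (2016) 191–208.

[12] R. Fraiman, A. Justel and M. Svarc, Selection of variables for cluster analysis and classification rules. *J. Am. Stat. Assoc.* **103** (2008) 1294–1303.

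[13] Y. Gimenez and G. Giussani, Searching for the core variables in principal components analysis. arXiv:1308.6626.

[14] P. Glynn and S. Juneja, A large deviations perspective on ordinal optimization. In *Proc. of the 2004 Winter Simulation Conference* (2004).

[15] R.M. Gray, A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions. *IEEE Trans. Inf. Theory* **19** (1973) 480–489.

[16] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York (2002).

[17] W. Hoeffding, Asymptotically optimal tests for multinomial distributions. *Ann. Math. Stat.* **36** (1965) 369–401.

[18] G. Tusnády, On asymptotically optimal tests. *Ann. Stat.* **5** (1977) 385–393.
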